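\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\F}{\mathcal F}
\newcommand{\eps}{\varepsilon}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Var}{\operatorname{Var}}

\begin{document}
\title{Tempered generalized Rosenblatt process: critical filter, maximum and a phase transition}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the tempered generalized Hermite process of order two, with a kernel in the class of Bai and Taqqu and with the fractional filter of exponent $-1/2$. This process is log-correlated and non-Gaussian. We find the leading order of its maximum over $[0,T]$, which exceeds the Gaussian value exactly when an eigenvalue passes a threshold. For the Hermite kernel this happens at a single index $H_c\in(0.502,0.505)$. For that kernel, measuring the maximum from a time average of the path, we obtain the $\log\log T$ correction below, at and above $H_c$. For $H>H_c$ we also prove convergence in law, to a Gumbel variable shifted by the logarithm of a subcritical Gaussian multiplicative chaos, and we compute the moment generating function of the limit.
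\end{abstract}

{\bf 2020 AMS Classification Numbers:} 60G70, 60G22, 60G57, 60F05.

\medskip
{\bf Key Words and Phrases:} Generalized Hermite process; Tempering; Wiener chaos; Log-correlated field; Maximum; Multiplicative chaos.

\section{Introduction}

Generalized Hermite processes \cite{BT} are self-similar processes in a Wiener chaos of order $k$, built from a homogeneous kernel $g$ and having a Hurst index $H\in(1/2,1)$. Extending a construction of Sabzikar \cite{Sab}, Araya \cite{Ar} multiplied $g$ by an exponential factor of rate $\lambda>0$. He studied the resulting process $Z^\lambda$ together with its filtered versions
\[
Z^{\lambda,\beta}(t)=\frac1\beta\int_\R\big[(t-s)_+^\beta-(-s)_+^\beta\big]\,dZ^\lambda(s),\qquad -H<\beta<1-H,\quad\beta\ne0 .
\]
Here the kernel is tempered but the filter is not. The value $\beta=-1/2$ is always admissible, and for it the variance grows like $\log t$. So this family contains log-correlated processes in every Wiener chaos.

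We ask how high such a process climbs before time $T$. Two mechanisms suggest themselves. Nearly Gaussian contributions from $\log T$ scales can add up to a height of order $\log T$. A single burst of the noise can produce a height of order $(\log T)^{k/2}$. The two compete when $k=2$, and this is the case we treat. We write $U=-\frac12Z^{\lambda,-1/2}$.

The answer depends on the number $b=\sigma/(2\sqrt2\mu)$, where $\sigma^2$ is the long-run variance of $Z^\lambda$ and $\mu$ is the top of the spectrum of a compact operator built from $g$. For every kernel in the class of \cite{BT}, Theorem \ref{general} shows that, in probability,
\[
\frac1{\log T}\sup_{[0,T]}U\longrightarrow
\begin{cases}\sqrt2\,\sigma,&b\ge1,\\[2pt] \dfrac{\sigma}{\sqrt2}\Big(b+\dfrac1b\Big),&b<1.\end{cases}
\]
For the Hermite kernel we prove that $b<1$ exactly when $H$ exceeds a number $H_c\in(0.502,0.505)$, which does not depend on $\lambda$. For this kernel, let the maximum be measured from the arcsine average of the path. Theorem \ref{hermite} shows that the coefficient of $\log\log T$ is
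\[
-\frac{3\sigma}{2\sqrt2}\ \ (H<H_c),\qquad 2\mu\Big(\frac1{2H}-\frac34\Big)\ \ (H=H_c),\qquad 2\mu\Big(\frac1H-\frac12\Big)\ \ (H>H_c),
\]
and gives the limit law when $H>H_c$. We do not obtain a limit law for $H\le H_c$ or for other kernels.

Without tempering and filtering, the growth of these processes is described by the law of the iterated logarithm of Mori and Oodaira \cite{MO}. Paths of Gaussian tempered processes are studied in \cite{AMS}, and quadratic variations of rough generalized Hermite processes in \cite{As}. We know of no earlier result on the maximum of $Z^{\lambda,\beta}$ for $k\ge2$. On large scales $U$ resembles the fractional Brownian motion of index zero \cite{FKS}. For Gaussian log-correlated fields the factor $3/2$ in the correction is universal \cite{Ac,DRZ}, and the Gaussian leading order extends to almost Gaussian fields \cite{LP}. A non-Gaussian leading order was found by Cook and Zeitouni \cite{CZ} for random permutation matrices.

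The closest earlier work concerns the last progeny modified branching random walk of Bandyopadhyay and Ghosh \cite{BG}; see also Kowalski \cite{Ko} and Ghosh and Mallein \cite{GM}. There, independent variables with exponential tails are added to the leaves of a tree. The three regimes, the form of the centerings and the randomly shifted Gumbel limit all appear in that setting. Our process has no tree and no added variables, since the same noise creates the bursts and the log-correlated background. We separate the two by using that the filter is causal. We then combine the compensator method for Poisson limits \cite{Br} with a version of the method of Pickands \cite{Pi,Pit} for quadratic forms of growing variance.

Section 2 collects kernel estimates and the results that we quote. In Section 3 the process is split into a local part and a nearly Gaussian part. Section 4 treats general kernels and Section 5 the Hermite kernel. In Section 6 the limit law is computed. Section 7 is an appendix on Gaussian analysis.

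\section{Preliminaries}

\subsection{Generalized kernels}
Fix $\lambda>0$ and $H\in(1/2,1)$, and let ${\bf 1}=(1,1)$. Throughout, $g$ is a symmetric measurable function on $(0,\infty)^2$, not a.e.\ zero, such that
\begin{itemize}
\item[(H1)] $g(c{\bf x})=c^{H-2}g({\bf x})$ for all $c>0$;
\item[(H2)] $\int|g({\bf x})g({\bf 1}+{\bf x})|\,d{\bf x}<\infty$.
\end{itemize}
These are the conditions of \cite{BT} for $k=2$. In \cite{Ar} the second one carries an exponential weight; we use the unweighted form. Put $g^\lambda({\bf x})=g({\bf x})e^{-\lambda(x_1+x_2)}1_{\{{\bf x}>{\bf 0}\}}$ and $w(s)=s^{-1/2}1_{\{s>0\}}$.

We identify kernels with operators on $L^2(\R)$. The operator norm and the norm of $L^2(\R)$ are written $\|\cdot\|$, and the Schatten norms are written $\|\cdot\|_2$, $\|\cdot\|_3$. Shifts of functions and kernels are written $f_t=f(\cdot+t)$ and $F_t=F(\cdot+t{\bf 1})$. Let $W$ be a two-sided Brownian motion, and let $\F_t$ be generated by its increments before time $t$. We take multiple integrals in reversed time:
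\[
I_1(f)=\int f(-x)W(dx),\qquad I_2(F)=\int_{\R^2}'F(-{\bf x})W(dx_1)W(dx_2).
\]
Define $A[f]({\bf x})=\int f(s)g^\lambda({\bf x}-s{\bf 1})\,ds$. The process $Z=Z^\lambda$, with $Z(0)=0$, and its Wiener integrals are given by
\[
\int f(t-s)\,dZ(s)=I_2(A[f]_t).
\]

\begin{definition}
Let $A=A[w]$ and $A^L=A[w1_{(0,L]}]$. Let $r(u)=2\int g^\lambda({\bf x})g^\lambda({\bf x}+u{\bf 1})\,d{\bf x}$, and set
\[
\sigma^2=\int_\R r(u)\,du,\qquad \mu=\sup_{\|f\|\le1}\langle Af,f\rangle,\qquad \theta=\frac1{2\mu},\qquad b=\frac{\theta\sigma}{\sqrt2}.
\]
If $\mu=0$, then $\theta=b=\infty$.
\end{definition}

By (H1), both $\sigma$ and $\mu$ are proportional to $\lambda^{1/2-H}$, so $b$ does not depend on $\lambda$. The constants $c,C>0$ below may change from line to line.

\begin{lemma}\label{kernel}
We have $0<\sigma<\infty$, and
\begin{equation}\label{norms}
\|A[f]\|_2\le C\min(\|f\|_{L^2},\|f\|_{L^{1/H}}),\qquad \|A[f]\|\le C\|f\|_\infty .
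\end{equation}
The operator $A$ is compact. For $L\ge2$ and $|t|\le1$,
\begin{equation}\label{AL}
\|A-A^L\|+\|A^L1_{\{x_1\vee x_2>L\}}\|_2\le CL^{-1/2},\quad \|A^L\|_3\le C,\quad \|A^L_t-A^L\|_2\le C|t|^{H-1/2}.
\end{equation}
Moreover, $2\|A^L\|_2^2-\sigma^2\log L$ has a finite limit as $L\to\infty$.
\end{lemma}

\begin{proof}
By (H1) and (H2), $|r(u)|\le C|u|^{2H-2}e^{-2\lambda|u|}$, also when $g$ is replaced by $|g|$. Since $2\|A[f]\|_2^2=\iint f(s)f(s')r(s-s')\,ds\,ds'$, the first bound in \eqref{norms} follows from the inequalities of Young and of Hardy--Littlewood--Sobolev.

Let $K(v)=\int g^\lambda(s,s+v)\,ds$, and define $\bar K^\lambda$ in the same way from $|g|$. Fubini's theorem gives $\sigma^2=2\int K^2$ and $\bar K^\lambda\in L^2$. For $v>0$,
\[
K(v)=v^{H-1}e^{-\lambda v}\int_0^\infty g(s,s+1)e^{-2\lambda vs}\,ds,
\]
so $\sigma>0$ by uniqueness of Laplace transforms. Also $\bar K^\lambda(v)\le e^{-\lambda|v|/2}\bar K^{\lambda/2}(v)$, so $\bar K^\lambda\in L^1$. The second bound in \eqref{norms} now follows from
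\begin{equation}\label{pointwise}
|A[f]({\bf x})|\le\|f\|_\infty\bar K^\lambda(x_1-x_2).
\end{equation}

In particular $\|A-A^L\|\le CL^{-1/2}$. As $w1_{(0,L]}\in L^{1/H}$, the operator $A^L$ is Hilbert--Schmidt and $A$ is compact. On $\{x_1\vee x_2>L\}$ we have $|g^\lambda({\bf x}-s{\bf 1})|\le e^{-\lambda(L-s)/2}|g^{\lambda/2}({\bf x}-s{\bf 1})|$. Applying \eqref{norms} to $|g|$ and $\lambda/2$ completes the first bound in \eqref{AL}.

The part of $A^L$ coming from $s\in(2^j,2^{j+1}]$, $j\ge0$, has bounded Hilbert--Schmidt norm and operator norm $O(2^{-j/2})$. Its $\|\cdot\|_3$ norm is therefore $O(2^{-j/6})$, which is summable. For $f=w1_{(0,L]}$ and $0\le t\le1$, the function $f_t-f$ has $L^{1/H}$ norm $O(t^{H-1/2})$ on $(-\infty,1]$ and $L^2$ norm $O(t^{1/2})$ on $(1,\infty)$. This proves \eqref{AL}. Finally,
\[
2\|A^L\|_2^2=\int_{|u|<L}r(u)\,2\log\frac{\sqrt L+\sqrt{L-|u|}}{\sqrt{|u|}}\,du=\sigma^2\log L+\int r(u)\log\frac4{|u|}\,du+o(1)
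\]
by dominated convergence.
\end{proof}

\subsection{Quoted results}
For a centered Gaussian process $X$ on $[0,1]$, write $\mathcal M(X)=\int_0^1e^{X(x)-\Var X(x)/2}dx$. Put
\[
m_\eps=\sqrt2\log(1/\eps)-\tfrac3{2\sqrt2}\log\log(1/\eps).
\]
\begin{itemize}
\item[(R1)] \cite{CDM}. Let $\zeta_j=f(\ldots,e_{j-1},e_j)$ be centered with exponential tails, where the $e_i$ are i.i.d. Suppose that resampling $(e_i)_{i\le0}$ changes $\zeta_j$ by $O(e^{-cj})$ in $L^1$. Then, on an extended space, $\zeta_1+\dots+\zeta_j=sB(j)+O((\log j)^{p})$ a.s. Here $p$ is a constant, $B$ is a Brownian motion and $s^2$ is the long-run variance.
\item[(R2)] \cite{Ka}. If $\Cov X\le\Cov X'$ pointwise, then $Ee^{-s\mathcal M(X)}\le Ee^{-s\mathcal M(X')}$ for $s\ge0$. An additive constant in the hypothesis is absorbed by adding an independent Gaussian variable to $X'$.
\item[(R3)] \cite[Theorem 1.1]{Ac}. Suppose that $\Cov(X_\eps(x),X_\eps(x'))=-\log(\eps\vee|x-x'|)+O(1)$ and $E(X_\eps(x)-X_\eps(x'))^2\le C|x-x'|/\eps$. Then $P(|\sup X_\eps-m_\eps|>z)\le Ce^{-cz}$ for small $\eps$.
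\item[(R4)] \cite[Theorem 25 and Section 3.4]{Sh}, \cite{Ka}. Let $X_\eps(x)=\int y_{\eps,x}\,dB$ have covariance at most $-\log|x-x'|+C$. Suppose that $x\mapsto\langle y_{\eps,x},f\rangle$ converges in $L^2[0,1]$ for each $f\in L^2(\R)$, and that the covariances converge in measure to that of the limit field. For $\gamma<\sqrt2$, $\mathcal M(\gamma X_\eps)$ then converges in $L^1$ to the total mass of the corresponding multiplicative chaos, which is a.s.\ positive.
\item[(R5)] \cite{DRSV}. There are fields $X'_\eps$ with covariance $-\log(\eps\vee|x-x'|)+O(1)$ for which $\sqrt{\log(1/\eps)}\,\mathcal M(\sqrt2X'_\eps)$ has a positive finite limit in probability.
\item[(R6)] \cite[Theorem 1.4]{HS}. For the binary branching random walk $X'$ with $N(0,\log2)$ steps and $\gamma>\sqrt2$, we have $\sum_{|v|=l}e^{\gamma(X'_v-\sqrt2\,l\log2)}=l^{-3\gamma/(2\sqrt2)+o_P(1)}$.
\end{itemize}

\section{The process}

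We study the continuous process
\[
U(t)=\int_\R[w(t-s)-w(-s)]\,dZ(s)
\]
and its maximum measured from the arcsine average,
\[
\mathfrak M_T=\sup_{[0,T]}U-\int_0^1U(Tx)\,\nu(dx),\qquad \nu(dx)=\frac{dx}{\pi\sqrt{x(1-x)}}.
\]
All limits are taken as $T\to\infty$, and ``w.h.p.'' means with probability tending to one. We set
\[
n=\log T,\qquad L=\lceil n^{p_0}\rceil,\qquad \eps=L/T,
\]
where the constant $p_0\ge16$ is fixed in Lemma \ref{coupling}.

Let $V(t)=U(t)+I_2(A^T)$ and $\bar V=\int V(Tx)\nu(dx)$. Then $I_2(A^T)=O_P(\sqrt n)$ and $\mathfrak M_T=\sup_{[0,T]}V-\bar V$. We take $T$ to be an integer. Otherwise there is one more incomplete unit interval, on which $V=O_P(\sqrt n)$, and nothing changes. We split $V=S+G$, where
\[
S(t)=I_2(A^L_t),\qquad G(t)=\int\big[w(t-s)1_{\{s<t-L\}}-w(-s)1_{\{s<-T\}}\big]dZ(s).
\]
The process $S$ is stationary, and $G(t)$ is $\F_{t-L}$-measurable.

Call a second chaos process $\zeta$ \emph{negligible} if $\|\zeta(t)\|_{L^2}\le CL^{-1/2}$ and $\|\zeta(t)-\zeta(s)\|_{L^2}\le C|t-s|^a$ for some fixed $a>0$. Its increments are then at most $CL^{-1/4}|t-s|^{a/2}$ in $L^2$. By (A2) of the appendix, on any unit interval,
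\begin{equation}\label{negl}
P(\sup|\zeta|>1/n)\le2e^{-cn^3}.
\end{equation}
For $t\ge j$, let $S^j(t)$ be the conditional expectation of $S(t)$ given the increments of $W$ after time $j-L$. By \eqref{AL}, $S^j-S$ is negligible. By \eqref{norms}, so is $G-G(j)$ on $[j,j+1]$. Hence
\begin{equation}\label{discrete}
\sup_{[0,T]}V=\max_{0\le j<T}\big(G(j)+Y_j\big)+o_P(1),\qquad Y_j=\sup_{[j,j+1]}S^j .
\end{equation}
The sequence $(Y_j)$ is stationary, $Y_j$ is $\F_{j+1}$-measurable, and $(Y_i)_{i\ge j}$ is independent of $\F_{j-L}$.

For a two-sided Brownian motion $B$ and $x\in[0,1]$, define
\[
X_\eps(x)=\int\big[w(x-s)1_{\{s<x-\eps\}}-w(-s)1_{\{s<-1\}}\big]dB(s),\qquad \mathcal N=\int f^\nu\,dB,
\]
where $f^\nu(s)=\int w(x-s)\nu(dx)-w(-s)1_{\{s<-1\}}$. This function is locally in $L^3$ by Young's inequality and is $O(|s|^{-3/2})$ at infinity, so it belongs to $L^2$.

\begin{lemma}\label{coupling}
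If $p_0$ is large enough, then for each $T$ one can construct $B$ on an extended space so that
\[
\sup_{x\in[0,1]}|G(Tx)-\sigma X_\eps(x)|=o_P(1),\qquad \bar V=\sigma\mathcal N+o_P(1),
\]
and $T^{-1/2}Z(Ts)=\sigma B(s)+o_P(1)$ for each $s\le1$. The first estimate also holds with $G(\lfloor Tx\rfloor)$ in place of $G(Tx)$, and it remains true for the choice $L=T$.
\end{lemma}

\begin{proof}
The increments $Z(j)-Z(j-1)$ are functions of the unit pieces of $W$ before time $j$, and they have exponential tails. Resampling $W$ before time $0$ changes them by $O(e^{-\lambda j/2})$ in $L^2$, by the comparison of $g^\lambda$ with $g^{\lambda/2}$ used above. Apply (R1) from time $-T^2$, and (A2) between integers. We get a constant $p_1$ and a Brownian motion $B$ with
\[
\sup_{-T^2\le s\le T}|Z(s)-\sigma\sqrt T\,B(s/T)|=O_P(n^{p_1}).
\]
The parts of $G(t)$ and $X_\eps(t/T)$ coming from times before $-T^2$ have $L^2$ norm $O(1/T)$ and satisfy \eqref{negl}. The rest of the integrand of $G(t)$ has total variation at most $4L^{-1/2}$. Integration by parts gives a uniform error $O_P(n^{p_1}L^{-1/2})$, so it suffices to take $p_0>2p_1$. Finally, $\bar V=T^{-1/2}\int f^\nu(s/T)\,dZ(s)$. Approximate $f^\nu$ in $L^2$ by step functions and use \eqref{norms}.
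\end{proof}

Direct integration gives, with $\chi(x)=2\log(1+\sqrt{1+x})-\log2$,
\begin{equation}\label{cov}
\Cov(X_\eps(x),X_\eps(x'))=-2\log\big(\sqrt\eps+\sqrt{\eps+|x-x'|}\big)+\chi(x)+\chi(x').
\end{equation}
Thus (R3) applies. We set
\[
M_\gamma(dx)=\eps^{\gamma^2/2}e^{\gamma X_\eps(x)}dx,\qquad \operatorname{osc}(x)=\sup_{|x'-x|\le2\eps}|X_\eps(x')-X_\eps(x)|.
\]
For $b<1$, let $\mathcal M_b$ be the total mass of the mean one multiplicative chaos on $[0,1]$ with covariance $-2b^2\log(4|x-x'|)$.

\begin{lemma}\label{gauss}
Fix $\gamma>0$ and $\delta\in(0,1/2)$, and let $h=(\log n)^{2/3}$.
\begin{itemize}
\item[(a)] $EM_\gamma(|X_\eps-\gamma n|>z)\le Ce^{-cz^2/n}$ and $EM_\gamma(\operatorname{osc}>z)\le Ce^{-cz^2}$ for $z>0$.
\item[(b)] W.h.p.\ some $x\in\eps\mathbb Z\cap[0,1-\eps]$ has $X_\eps(x)\ge m_\eps-2h$, and every such $x$ has $\operatorname{osc}(x)\le h$.
\item[(c)] If $\gamma=\sqrt2b<\sqrt2$, then $M_\gamma[0,1]\to16^{-b^2}e^{\gamma\mathcal N}\mathcal M_b$ in probability, with $\mathcal M_b$ realized as a function of $B$.
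\item[(d)] $M_{\sqrt2}[0,1]=n^{-1/2+o_P(1)}$, and w.h.p.\ $M_{\sqrt2}(X_\eps>\sqrt2n-n^{1/2-\delta})\le n^{-1/2-\delta/2}$.
\item[(e)] If $\gamma>\sqrt2$, then w.h.p.\ $\eps^{-1}\int_0^1e^{\gamma(X_\eps-m_\eps)}dx\le n^\delta$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $P_x$ be the probability with density proportional to $e^{\gamma X_\eps(x)}$. It shifts the field by $\gamma\Cov(X_\eps(x),X_\eps(\cdot))$. Under $P_x$, the variable $X_\eps(x)$ has mean $\gamma n+O(\log n)$ and variance $n+O(\log n)$. Also $P_x(\operatorname{osc}(x)>z)\le Ce^{-cz^2}$, by \eqref{cov} and (A2). Since $\eps^{\gamma^2/2}Ee^{\gamma X_\eps(x)}\le C$, this proves (a).

For (b), use this tilt with $\gamma=\sqrt2$. The probability that some grid point has both $X_\eps(x)+\operatorname{osc}(x)\ge m_\eps-2h$ and $\operatorname{osc}(x)>h$ is at most
\[
C\eps^{-2}e^{-\sqrt2m_\eps}e^{Ch-ch^2}\le Cn^{3/2}e^{Ch-ch^2}\to0.
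\]
By (R3), w.h.p.\ some grid point has $X_\eps(x)+\operatorname{osc}(x)\ge m_\eps-h$. These two facts give (b).

For (c), recall that $-\int\log|x-x'|\,\nu(dx')=\log4$ on $[0,1]$. Hence $\Var\mathcal N=\log4+2\int\chi\,d\nu$ and
\[
\Cov(X_\eps(x),\mathcal N)=\log4+\chi(x)+\int\chi\,d\nu-\int_{x-\eps}^xw(x-s)f^\nu(s)\,ds .
\]
The last term tends to zero uniformly, by H\"older's inequality. So the covariance of $X_\eps-\mathcal N$ tends to $-\log(4|x-x'|)$, and its variance is $-\log(16\eps)+o(1)$. Now apply (R4), whose first convergence hypothesis holds because $\|w1_{(0,\eps)}\|_{L^1}\to0$.

The first claim of (d) follows from (R5) by using (R2) in both directions. For the second, (R3) shows that w.h.p.\ $\sup X_\eps\le\sqrt2n$ and $\sup X_{e^{-i}}\le\sqrt2i+\log^2n$ for all integers $0\le i\le n/2$. Under $P_x$, the sequence $X_{e^{-i}}(x)-\sqrt2i$ is a standard Gaussian random walk, whose starting point has bounded mean and variance. It stays below $\log^2n$ up to time $n/2$ with probability at most $Cn^{-1/2}\log^2n$. The remaining increment of $X_\eps(x)$ is independent and has variance of order $n$. It brings $X_\eps(x)$ into $[\sqrt2n-n^{1/2-\delta},\sqrt2n]$ with probability at most $Cn^{-\delta}$. Markov's inequality proves the claim.

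For (e), view generation $l=\lfloor\log_2(1/\eps)\rfloor$ of the walk in (R6) as a field that is constant on dyadic intervals. Its covariance is at most that of $X_\eps$ plus a constant, and the variances differ by $O(1)$. Apply (R2) and (R6).
\end{proof}

\section{The maximum: general kernels}

The next lemma reduces the probability of an exceedance to a sum of conditional probabilities. It adapts the compensator method \cite{Br} to a lag $L$ and a random limit. Call a family of variables $\Psi=\Psi^{(T)}$ with $|\Psi|\le1$ \emph{slow} if the martingale $\Psi_t=E[\Psi|\F_t]$ satisfies $\max_{0\le j<T}|\Psi_{j+1}-\Psi_{j-L}|\to0$ in probability.

\begin{lemma}\label{cox}
Let $E_j\in\F_{j+1}$ for $0\le j<T$. Put $p_j=P(E_j|\F_{j-L})$, $\Sigma_j=\sum_{i\le j}p_i$ and $\Sigma=\Sigma_{T-1}$.
\begin{itemize}
\item[(a)] If $\Sigma\to0$ in probability, then $P(\bigcup E_j)\to0$.
\end{itemize}
Suppose now that $L\max_jp_j\le\delta_T$ for some constants $\delta_T\to0$, and that for every $z>0$
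\begin{equation}\label{nocluster}
\sum_{0<j-i\le L}P(E_i\cap E_j\cap\{\Sigma_i\le z\})\to0 .
\end{equation}
\begin{itemize}
\item[(b)] If $\Sigma\to\infty$ in probability, then $P(\bigcup E_j)\to1$.
\item[(c)] If $\Sigma$ is tight, $|\Phi|\le1$ and $\Phi e^{-\Sigma}$ is slow, then $E[\Phi1_{\bigcap E_j^c}]-E[\Phi e^{-\Sigma}]\to0$.
\end{itemize}
\end{lemma}

\begin{proof}
Since $\Sigma_j$ is $\F_{j-L}$-measurable, $\sum_jP(E_j\cap\{\Sigma_j\le z\})\le z$. This gives (a).

Let $D_j$ be the indicator of $\bigcap_{i\le j}E_i^c$, with $D_j=1$ for $j<0$. Fix $z>1$, let $j^*$ be the last index with $\Sigma_j\le z$, and put $c_j=e^{\Sigma_j}1_{\{\Sigma_j\le z\}}$. For slow $\Psi$, telescoping gives
\begin{equation}\label{tele}
E\big[\Psi(D_{j^*}e^{\Sigma_{j^*}}-1)\big]=\sum_jE\big[c_jD_{j-1}\Psi_{j+1}(1-e^{-p_j}-1_{E_j})\big].
\end{equation}
Replacing $\Psi_{j+1}$ by $\Psi_{j-L}$ costs at most $e^z(z+1)E\max_j|\Psi_{j+1}-\Psi_{j-L}|$, because $\sum_jD_{j-1}1_{E_j}\le1$. Next replace $D_{j-1}$ by $D_{j-L-1}$. They differ only for the $L$ indices that follow the first event to occur. So this costs at most $e^z$ times the sum of $\delta_T$ and the left side of \eqref{nocluster}. We may now condition the $j$th term on $\F_{j-L}$. As $|1-e^{-p_j}-p_j|\le p_j^2$, what remains is at most $e^zz\delta_T$. Thus \eqref{tele} tends to zero.

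Taking $\Psi=1$ gives $\limsup P(\bigcap E_j^c\cap\{\Sigma>z\})\le e^{1-z}$, and (b) follows. For $\Psi=\Phi e^{-\Sigma}$, the variable $\Psi D_{j^*}e^{\Sigma_{j^*}}$ is bounded by one and equals $\Phi D_{T-1}$ on $\{\Sigma\le z\}$. Letting $z\to\infty$ gives (c).
\end{proof}

\begin{theorem}\label{general}
Let $k=2$ and $\lambda>0$, and let $g$ satisfy (H1) and (H2). Then $(\log T)^{-1}\sup_{[0,T]}U$ converges in probability to $\sqrt2\sigma$ if $b\ge1$, and to
\[
\frac\sigma{\sqrt2}\Big(b+\frac1b\Big)=2\mu(1+b^2)
\]
if $b<1$. Moreover, if $1<b\le\infty$, then
\begin{equation}\label{frozen}
\mathfrak M_T=\sqrt2\,\sigma\log T-\Big(\frac{3\sigma}{2\sqrt2}+o_P(1)\Big)\log\log T .
\end{equation}
\end{theorem}

\begin{proof}
Since $V-U=O_P(\sqrt n)$ and $\bar V=O_P(1)$, it suffices to treat $\sup_{[0,T]}V$.

\emph{Upper bounds.} Fix $0<\vartheta<\theta$ and put $\gamma=\vartheta\sigma$. By (A1) and Lemma \ref{kernel}, $Ee^{p\vartheta S(0)}\le CL^{p^2\gamma^2/2}$ for $p>1$ close to one. By (A2), the oscillation of $S$ on a short enough fixed interval has a bounded exponential moment of any prescribed order. Cover $[0,1]$ by such intervals, apply H\"older's inequality and let $p\downarrow1$. With \eqref{negl}, this gives
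\[
P(Y_0>y)\le L^{\gamma^2/2+o(1)}e^{-\vartheta y}+T^{-2}\qquad(y\in\R).
\]
For $E_j=\{G(j)+Y_j>u\}$, Lemma \ref{coupling} then shows that w.h.p.
\[
\Sigma\le L^{\gamma^2/2+o(1)}e^{-\vartheta u}\,T\int_0^1e^{\gamma X_\eps}dx+T^{-1}.
\]
The first term has mean $T^{1+\gamma^2/2+o(1)}e^{-\vartheta u}$. By Lemma \ref{cox}(a) and \eqref{discrete}, $\sup V\le(1/\vartheta+\vartheta\sigma^2/2+o_P(1))n$. The infimum over $\vartheta<\theta$ is the stated constant.

If $b>1$ we may take $\gamma>\sqrt2$. By Lemma \ref{gauss}(e), the first term is then w.h.p.\ at most $L^{1+\gamma^2/2+\delta}e^{\gamma m_\eps-\vartheta u}$, for any $\delta>0$. Letting $\gamma\downarrow\sqrt2$ and $\delta\downarrow0$, we obtain
\begin{equation}\label{target}
\sup V\le\sigma\big(m_\eps+\sqrt2\log L\big)+o_P(\log n),
\end{equation}
which is the upper bound in \eqref{frozen}.

\emph{A lower bound valid for every $b$.} Let $\tau$ be the first $j\in L\mathbb Z\cap[0,T-L]$ with $G(j)\ge\sigma(m_\eps-3h)$. The proof of Lemma \ref{gauss}(b) is unchanged if $2h$ is replaced by $4h$. So w.h.p.\ $\tau$ exists and $G\ge\sigma(m_\eps-5h)$ on $[\tau,\tau+L]$. Since $\{\tau=j\}\in\F_{j-L}$, the conditional law of $S^\tau(\tau+\cdot)$ given $\tau$ is the law of $S^0$. As $S^0(0)=O_P(\sqrt{\log n})$, evaluating $V$ at $\tau$ gives $\sup V\ge(\sqrt2\sigma-o_P(1))n$.

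Apply this bound with the horizon $L$ in place of $T$. For that horizon, $V-S$ is uniformly $O_P(1)$, by the last statement of Lemma \ref{coupling}. Hence $\sup_{[0,L]}S^0\ge(\sqrt2\sigma-o_P(1))\log L$. Maximizing $V$ over $[\tau,\tau+L]$ now gives the reverse of \eqref{target}.

\emph{The lower bound for $b<1$.} Take $\gamma=\sqrt2b$, so that $\sigma\gamma=4\mu b^2$. By Lemma \ref{gauss}(a) and (c), the set $\{|X_\eps-\gamma n|\le n^{2/3}\}$ has Lebesgue measure at least $T^{-b^2-o_P(1)}$. So $G(j)\ge4\mu b^2n-n^{3/4}$ for at least $T^{1-b^2-o_P(1)}$ integers $j<T$. Select such integers $\tau_1<\tau_2<\cdots$ greedily, with gaps larger than $L$. This loses only a factor $L+1$, and $\{\tau_i=j\}\in\F_{j-L}$.

The top eigenvalue $\mu^L$ of $A^L$ tends to $\mu$. Moreover $S(0)$ is the sum of $\mu^L(\xi^2-1)$, with $\xi$ standard normal, and an independent centered variable of variance $O(\log n)$. For small $\delta>0$ and $y=2\mu(1-b^2-\delta)n$, it follows that $p:=P(Y_0>y)\ge T^{-1+b^2+\delta-o(1)}$. Let $l=\lceil T^{1-b^2-\delta/2}\rceil$. By successive conditioning, the probability that $\tau_1,\dots,\tau_l$ exist and all $Y_{\tau_i}\le y$ is at most $(1-p)^l\to0$. Thus $\sup V\ge2\mu(1+b^2-\delta-o_P(1))n$.
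\end{proof}

\section{The Hermite case}

In this section $g({\bf x})=(x_1x_2)^{d-1}$ with $d=H/2$, so that $Z$ is the tempered Rosenblatt process. Let $J$ be convolution with $x_+^{d-1}e^{-\lambda x}$, whose symbol is $\Gamma(d)(\lambda+i\omega)^{-d}$. Then $A[f]=JfJ^*$, and $0\le A^L\le A$.

\subsection{The critical index}

\begin{prop}\label{Hc}
There is $H_c\in(0.502,0.505)$ such that $b>1$ for $H<H_c$, $b=1$ for $H=H_c$, and $b<1$ for $H>H_c$.
\end{prop}

\begin{proof}
We may take $\lambda=1$ and divide $g$ by $\Gamma(d)^2$. Then
\[
\sigma^2=\frac{\Gamma(H-1/2)}{\sqrt\pi\,\Gamma(H)},\qquad
\mu(H)=\sup_f\frac{\frac1{2\pi}\int(1+\omega^2)^{-H/2}|\hat f(\omega)|^2d\omega}{\int_0^\infty\sqrt s\,f(s)^2ds},
\]
where $f$ is supported in $(0,\infty)$. So $\mu$ is nonincreasing and log-convex on $[1/2,1)$. The larger symbol $|\omega|^{-1/2}$ belongs to the kernel $(2\pi|t|)^{-1/2}$, and Schur's test for homogeneous kernels gives
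\[
\mu(1/2)\le\frac1{\sqrt{2\pi}}\int_0^\infty y^{-3/4}|1-y|^{-1/2}dy=\frac{\sqrt2\,\Gamma(1/4)}{\Gamma(3/4)}<4.19 .
\]
The choice $f(s)=s^{p-1}e^{-s}$ gives
\begin{equation}\label{trial}
\mu(H)\ge\frac{2^{2p-3/2}\,\Gamma(p)^2\,\Gamma(p+d-1/2)}{\sqrt\pi\,\Gamma(p+d)\,\Gamma(2p-1/2)} .
\end{equation}
With $p=1/2$ we get
\[
b^2\le\frac{\Gamma(H-1/2)\,\Gamma(d+1/2)^2}{4\sqrt\pi\,\Gamma(H)\,\Gamma(d)^2}.
\]
The logarithmic derivative of the right side is $\mathsf D(H/2)-\mathsf D(H-1/2)<0$, since $\mathsf D(x)=(\log\Gamma)'(x+1/2)-(\log\Gamma)'(x)$ is decreasing. At $H=0.51$ the right side is less than $0.96$. Hence $b<1$ on $[0.51,1)$.

With $p=1/3$, \eqref{trial} gives $\mu(0.51)>2.9$. Let $H=1/2+x$ with $0<x\le0.01$. By convexity, the one-sided derivatives of $\log\mu$ at $H$ are at least $-x^{-1}\log(4.19/2.9)>-0.37/x$. On the other hand,
\[
(\log\sigma)'=-\frac1{2x}+\frac{\mathsf D(H)}2\le-\frac1{2x}+\log2<-\frac{0.49}x .
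\]
So $b$ is continuous and strictly decreasing on $(1/2,0.51]$. It remains to note that $\sigma^2>159>8(4.19)^2$ at $H=0.502$, and $\sigma^2<65<8(2.9)^2$ at $H=0.505$.
\end{proof}

\subsection{The tail of the local part}

The kernel of $A$ is positive on $(0,\infty)^2$ and zero elsewhere. By the Perron--Frobenius theorem, $\mu$ is a simple eigenvalue with a normalized eigenfunction $\phi\ge0$. Let $\mu_2<\mu$ be the next eigenvalue. Put
\[
Q=1-\phi\otimes\phi,\qquad R=QA^LQ,\qquad \tilde A=\mu\,\phi\otimes\phi+R,\qquad \Delta(t)=1-\langle\phi_t,\phi\rangle .
\]
Then $0\le R\le\mu_2$ and $R\phi=0$. We also set $\kappa=(H-1/2)/4$ and $\rho=1/H-1/2$.

\begin{lemma}\label{ground}
There are constants $c_\phi,C_0>0$ such that $\Delta(t)\sim c_\phi|t|^H$ as $t\to0$, and $Ee^{\theta I_2(R)}\sim C_0L^{b^2}$ as $L\to\infty$. For $|t|\le1$, uniformly in $L$,
\[
\|\tilde A-A^L\|_2\le CL^{-1/2},\quad \|\tilde A_t-\tilde A\|_2+\|R_t-R\|_2\le C|t|^\kappa,\quad \|R(\phi_t-\phi)\|\le C|t|^{d+\kappa/2}.
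\]
\end{lemma}

\begin{proof}
Let $\mathsf H^s$ denote the Sobolev spaces. The Sobolev embedding and H\"older's inequality give
\begin{equation}\label{mult}
\int w|f_1f_2|\le C\|f_1\|_{\mathsf H^{s_1}}\|f_2\|_{\mathsf H^{s_2}}\qquad(s_1,s_2>0,\ s_1+s_2>1/2).
\end{equation}
The function $\psi=J^*\phi\in\mathsf H^d$ satisfies $\mu\psi=JJ^*(w\psi)$. By \eqref{mult}, if $\psi\in\mathsf H^s$ with $0<s\le1/2$, then $\psi\in\mathsf H^{s'}$ for all $s'<s+H-1/2$. After finitely many steps we pass $1/2$, so $\psi$ is H\"older continuous. Since $JJ^*$ has a positive kernel, $\psi(0)>0$.

Consequently $w\psi=\psi(0)w(s)e^{-\lambda s}+f$ with $f\in L^2$, and
\[
\mu\hat\phi(\omega)=\Gamma(d)(\lambda+i\omega)^{-d}\big[\sqrt\pi\,\psi(0)(\lambda+i\omega)^{-1/2}+\hat f(\omega)\big].
\]
Thus $\phi\in\mathsf H^s$ for all $s<d$. The term with $f$ lies in $\mathsf H^d$ and contributes $o(|t|^d)$ to $\|\phi_t-\phi\|$. Since $2\Delta(t)=\|\phi_t-\phi\|^2$, Plancherel's formula gives the first claim, with
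\[
c_\phi=\frac{\pi\,\Gamma(d)^2\,\psi(0)^2}{2\mu^2\,\Gamma(H+1)\sin(\pi H/2)} .
\]

As $2(d-\kappa)>1/2$, \eqref{mult} shows that $A^L$ is bounded from $\mathsf H^{-\kappa}$ to $\mathsf H^\kappa$, uniformly in $L$. The same holds for $R$, because $\phi\in\mathsf H^\kappa$. Also $\|\phi_t-\phi\|_{\mathsf H^{-\kappa}}\le C|t|^{d+\kappa/2}$, which gives the last bound. The operator $\tilde A-A^L=(A-A^L)-Q(A-A^L)Q$ has rank at most two, which gives the first bound. Both $\tilde A-A^L$ and $R-A^L$ are bounded combinations of tensor products of $\phi$ and $A^L\phi$, and these functions are bounded in $\mathsf H^\kappa$. With \eqref{AL}, this gives the second bound.

Finally, $\|R\|_2^2=\|A^L\|_2^2-\mu^2+o(1)$. The eigenvalues of $R$ increase with $L$ to those of $QAQ$, whose cubes are summable. The claim on $Ee^{\theta I_2(R)}$ follows from (A1), Lemma \ref{kernel} and dominated convergence.
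\end{proof}

Let $\mathcal H_H$ be the Pickands constant, recalled in (A4), and define
\[
\mathsf t(y)=C_1L^{b^2}y^\rho e^{-\theta y},\qquad C_1=\sqrt{\frac2{\pi e}}\;C_0\,\mathcal H_H\,c_\phi^{1/H}\mu^{-\rho}.
\]

\begin{prop}\label{tail}
Uniformly for $1\le y\le n^2$,
\begin{equation}\label{crude}
P(Y_0>y)\le L^{b^2+o(1)}y^{1/H}e^{-\theta y}.
\end{equation}
Uniformly for $n^{1/8}\le y\le n^2$, we have $P(Y_0>y)\sim\mathsf t(y)$ and
\begin{equation}\label{pairs}
P(Y_0>y,\,Y_1>y-1)+\sum_{j=2}^LP(Y_0>y,\,Y_j>y-\log n)=o(\mathsf t(y)).
\end{equation}
\end{prop}

\begin{proof}
Let $\tilde S(t)=I_2(\tilde A_t)$. By Lemma \ref{ground}, $\tilde S-S$ is negligible. By \eqref{negl}, we may replace $Y_j$ by $\sup_{[j,j+1]}\tilde S$.

\emph{Step 1: a short interval.} Let $\iota=\kappa/20$ and $v=\sqrt{2\theta y}$. Choose $\eta$ so that $\Lambda=y\eta^H$ lies in $[1,y^\iota]$. Then $\eta\le y^{\iota-1}$ and $\Lambda\eta^{\kappa/2}\le y^{-\kappa/3}$. With $\xi=I_1(\phi)$ and $F^t=\tilde A_t-\tilde A$, the product formula gives
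\[
\theta\tilde S(t)=\frac{\xi^2-1}2+\theta I_2(R)+\theta\langle F^t\phi,\phi\rangle(\xi^2-1)+2\theta\xi I_1(QF^t\phi)+\theta I_2(QF^tQ).
\]
The three integrals on the right are jointly independent of $\xi$. Since $R_t\phi_t=0$, Lemma \ref{ground} gives, for $0\le t\le\eta$,
\[
\theta\langle F^t\phi,\phi\rangle=-\Delta(t)+O(\eta^{H+\kappa/2}),\qquad 2\theta QF^t\phi=Q\phi_t+e^t,
\]
where $e^t=-\Delta(t)Q\phi_t+2\theta QR_t\phi$ is an error vector. The identity $R_t\phi-R_s\phi=(R_t-R_s)(\phi-\phi_s)+R_t(\phi_s-\phi_t)$ shows that
\begin{equation}\label{err}
e^0=0,\qquad \|e^t-e^s\|\le C\eta^d|t-s|^{\kappa/2}\qquad(s,t\in[0,\eta]).
\end{equation}
Define
\[
\Omega(z)=\sup_{0\le t\le\eta}\big[zI_1(Q\phi_t)-z^2\Delta(t)\big]\ge0,\qquad N=v\sup_{0\le t\le\eta}|I_1(Q\phi_t)| .
\]
Rescale $[0,\eta]$ to $[0,1]$ and apply (A2) to the error terms. We find that on $\{|\xi|\le2v\}$
\begin{equation}\label{local}
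\Big|\theta\sup_{[0,\eta]}\tilde S-\frac{\xi^2-1}2-\theta I_2(R)-\Omega(\xi)\Big|\le\Xi,
\end{equation}
where $(I_2(R),\Omega(\cdot),N,\Xi)$ is independent of $\xi$, and
\begin{equation}\label{moments}
E\exp(cy^{\kappa/3}\Xi)\le C,\qquad E\exp(cN^2/\Lambda)\le C .
\end{equation}

\emph{Step 2: the crude bound.} Put $\Theta=\theta I_2(R)+2N+\Xi$. We have $P(\xi^2/2>x)\le e^{-x}$ for all real $x$. So for any event $\mathcal B$ determined by $(I_2(R),N,\Xi)$,
\begin{equation}\label{bad}
P\Big(\sup_{[0,\eta]}\tilde S>y,\ \mathcal B\Big)\le e^{-\theta y}E[e^\Theta1_{\mathcal B}]+e^{-4\theta y}.
\end{equation}
By (A1), $\|e^{\theta I_2(R)}\|_{L^p}\le C_pL^{pb^2}$ for $1<p<\mu/\mu_2$. Take $\Lambda=1$. H\"older's inequality and \eqref{moments} give $Ee^\Theta\le C_pL^{pb^2}$ once $y$ exceeds a constant depending on $p$; for smaller $y$ there is nothing to prove. Covering $[0,1]$ by $\lceil y^{1/H}\rceil$ intervals and letting $p\downarrow1$ proves \eqref{crude}.

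\emph{Step 3: the exact tail on a short interval.} Now let $y\ge n^{1/8}$ and $\Lambda=y^\iota$, so that $\log L=O(\log y)$. Let
\[
\mathcal E=\{|I_2(R)|+N\le y^{2\iota},\ \Xi\le y^{-\iota}\}.
\]
By \eqref{moments} and (A2), $P(\mathcal E^c)\le\exp(-y^{3\iota/2})$ for large $T$. For a fixed $p>1$ close to one, $\|e^\Theta\|_{L^p}\le\exp(Cy^\iota)$. Therefore $E[e^\Theta1_{\mathcal E^c}]$ is smaller than every power of $1/y$. By \eqref{bad}, we may discard $\mathcal E^c$.

On $\mathcal E\cap\{|\xi|\le2v\}$, the sign of $\xi^2-v^2$ decides whether $\sup\tilde S>y$, unless $|\xi^2-v^2|\le Cy^{2\iota}$. In that window, $|\Omega(\xi)-\Omega(v\operatorname{sign}\xi)|\le Cy^{4\iota-1}$. We integrate over $\xi$ in \eqref{local} and use the asymptotics of the normal tail. The two signs contribute equally, by the symmetry $W\mapsto-W$, and we obtain
\begin{equation}\label{breiman}
P\Big(\sup_{[0,\eta]}\tilde S>y\Big)\sim\frac{2e^{-\theta y}}{v\sqrt{2\pi e}}\;Ee^{\theta I_2(R)+\Omega(v)} .
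\end{equation}

By (A3), tilting by $e^{\theta I_2(R)}$ replaces $Q\phi_t$ by
\[
\Pi Q\phi_t=(\phi_t-\phi)+\big[\Delta(t)\phi+(\Pi-1)(\phi_t-\phi)\big],\qquad \Pi=(1-2\theta R)^{-1/2}.
\]
Since $\|(\Pi-1)f\|\le C\|Rf\|$, the bracket satisfies \eqref{err}. Its effect on $\Omega(v)$ thus obeys the same bound as $\Xi$, and the same use of H\"older's inequality removes it. So the last expectation in \eqref{breiman} is equivalent to
\[
Ee^{\theta I_2(R)}\cdot E\exp\sup_{0\le t\le\eta}\big[vI_1(\phi_t-\phi)-v^2\Delta(t)\big].
\]
The Gaussian process here has variance $2v^2\Delta(t)$, and its increments have variance $(2c_\phi+o(1))v^2|t-s|^H$, uniformly on $[0,\eta]$. As $\Lambda\to\infty$, (A4) shows that the second factor is equivalent to $\mathcal H_H(c_\phi v^2)^{1/H}\eta$. With Lemma \ref{ground}, we conclude that
\begin{equation}\label{short}
P\Big(\sup_{[0,\eta]}\tilde S>y\Big)\sim\eta\,\mathsf t(y).
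\end{equation}

\emph{Step 4: two intervals.} Since $\tilde A\le\mu_2+(\mu-\mu_2)\phi\otimes\phi$ and $\phi\ge0$, the positive operator $(\tilde A_s+\tilde A_t)/2$ has norm at most
\[
\mu'=\mu-(\mu-\mu_2)\Delta(t-s)/2 .
\]
Its squared Hilbert--Schmidt norm is $O(\log n)$. Chernoff's bound with (A1) at $\vartheta=(1-n^{-2})/(2\mu')$ gives, for $0\le y'\le n^2$,
\[
P\big(\tilde S(s)+\tilde S(t)>2y'\big)\le\exp\big(-y'/(2\mu')+C\log^2n\big).
\]
Moreover $\Delta(t)\ge c(|t|\wedge1)^H$, because $\Delta$ is continuous, positive away from zero, and tends to one at infinity. On a grid of mesh $n^{-3/\kappa}$, the discretization error exceeds one with probability $O(e^{-cn^3})$, by (A2). Hence, for intervals $I,I'$ of length at most one and at distance $\ell$,
\begin{equation}\label{two}
P\Big(\sup_I\tilde S>y',\ \sup_{I'}\tilde S>y'\Big)\le\exp\big(-\theta y'-cy'(\ell\wedge1)^H+C\log^2n\big).
\end{equation}

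A union bound and \eqref{short} give $P(Y_0>y)\le(1+o(1))\mathsf t(y)$. For the converse, use intervals of length $\eta$ separated by gaps $\ell=o(\eta)$ with $y\ell^H=y^{\iota/2}$. By \eqref{two}, the pair terms in Bonferroni's inequality add up to $o(\mathsf t(y))$. For the first term of \eqref{pairs}, remove $[1-\eta,1]$ by \eqref{short} and apply \eqref{two} to the rest. The other terms are bounded directly by \eqref{two}.
\end{proof}

\subsection{The three regimes}

\begin{theorem}\label{hermite}
Let $g({\bf x})=(x_1x_2)^{H/2-1}$ with $1/2<H<1$, and let $\lambda>0$.
\begin{itemize}
\item[(i)] If $H<H_c$, then \eqref{frozen} holds.
\item[(ii)] If $H=H_c$, then
\[
\mathfrak M_T=4\mu\log T+2\mu\Big(\frac1{2H}-\frac34+o_P(1)\Big)\log\log T .
\]
\item[(iii)] If $H>H_c$, then, with $C_2=16^{-b^2}(2\mu(1-b^2))^\rho C_1$,
\[
\frac{\mathfrak M_T}{2\mu}-(1+b^2)\log T-\Big(\frac1H-\frac12\Big)\log\log T-\log C_2\ \overset{d}{\longrightarrow}\ \mathsf G+\log\mathcal M_b,
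\]
where $P(\mathsf G\le x)=\exp(-e^{-x})$ and $\mathsf G$ is independent of $\mathcal M_b$.
\end{itemize}
\end{theorem}

\begin{proof}
Part (i) follows from Theorem \ref{general} and Proposition \ref{Hc}. Assume now that $b\le1$, and put $\gamma=\sqrt2b=\theta\sigma$. Take a level $u=2\mu(1+b^2)n+O(\log n)$ and write $y_j=u-G(j)$. By Lemma \ref{coupling}, uniformly in $j$,
\begin{equation}\label{mass}
L^{b^2}e^{-\theta y_j}=(1+o_P(1))\,T^{1+b^2}e^{-\theta u}\,M_\gamma\big[\tfrac jT,\tfrac{j+1}T\big].
\end{equation}
By \eqref{crude}, we also have
\begin{equation}\label{allY}
P(Y_0>y)\le n^Ce^{-\theta y}+T^{-2}\qquad(y\in\R).
\end{equation}

Call $j$ \emph{regular} if $G(j)-G(i)\le\log n$ for all integers $i\ge0$ with $j-L\le i\le j$. This condition is $\F_{j-L}$-measurable. By Lemma \ref{gauss}(a), the irregular indices contribute $o_P(n^{-p})$ to the sum of \eqref{mass}, for every $p$. For an interval $\mathcal W\subset[n^{1/8},n^2]$, let
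\[
E_j=\{j\text{ is regular},\ y_j\in\mathcal W,\ Y_j>y_j\}.
\]
When the first two conditions hold, $p_j\sim\mathsf t(y_j)$; otherwise $p_j=0$. In particular $L\max_jp_j\le n^Ce^{-\theta n^{1/8}}$.

We check \eqref{nocluster}. On $E_i\cap E_j$ with $0<j-i\le L$, we have $y_j\ge y_i-\log n$. If $j=i+1$, then $y_j\ge y_i-1$ outside an event of probability $2e^{-cn^3}$. Conditioning on $\F_{i-L}$ and using \eqref{pairs}, we bound the sum in \eqref{nocluster} by
\[
o(1)\,E\sum_ip_i1_{\{\Sigma_i\le z\}}+2Te^{-cn^3}\to0 .
\]
So the hypotheses common to parts (b) and (c) of Lemma \ref{cox} hold.

\emph{Proof of (ii).} Take $u=2\mu(2n+a\log n)$, so that $T^2e^{-\theta u}=n^{-a}$. W.h.p.\ $y_j=\sigma(\sqrt2n-X_\eps(x))+O(\log n)$ for all $j$ and all $x\in[j/T,(j+1)/T]$. Fix a small $\delta>0$ and let $\mathcal W=[n^{1/2-\delta},n^2]$. By \eqref{mass} and Lemma \ref{gauss}(a) and (d),
\[
\Sigma\ge n^{-a+\rho(1/2-\delta)-1/2-o_P(1)} .
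\]
If $a<(\rho-1)/2$, this tends to infinity for small $\delta$. By Lemma \ref{cox}(b), some $G(j)+Y_j$ exceeds $u$ w.h.p.

For the converse, use the unrestricted events $\{Y_j>y_j\}$. For $1\le y\le n^{1/8}$ we have $y^{1/H}\le n^{\rho/2}$. So Proposition \ref{tail} gives
\[
P(Y_0>y)\le L\,n^{\rho(1/2+\delta)+o(1)}e^{-\theta y}\qquad\text{for all real }y\le n^{1/2+\delta}.
\]
Larger values of $y_j$ contribute $o_P(1)$, by \eqref{allY} and Lemma \ref{gauss}(a). Thus $\Sigma\le n^{-a+\rho(1/2+\delta)-1/2+o_P(1)}+o_P(1)$, and Lemma \ref{cox}(a) applies when $a>(\rho-1)/2$. Since $(\rho-1)/2=1/(2H)-3/4$ and $\bar V=O_P(1)$, (ii) follows from \eqref{discrete}.

\emph{Proof of (iii).} Fix $x\in\R$, and take
\[
u=2\mu\big[(1+b^2)n+\rho\log n+\log C_2+x\big],\qquad \mathcal W=\{y:|y-2\mu(1-b^2)n|\le n^{2/3}\}.
\]
By \eqref{mass}, \eqref{allY}, Lemma \ref{gauss}(a) and Lemma \ref{cox}(a), w.h.p.\ every $j$ with $Y_j>y_j$ is regular and has $y_j\in\mathcal W$. By \eqref{mass} and Lemma \ref{gauss}(a) and (c),
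\[
\Sigma=e^{-x}e^{\gamma\mathcal N}\mathcal M_b+o_P(1).
\]
Let $\varphi$ be continuous with $|\varphi|\le1$. We claim that $\Psi=\varphi(\bar V)e^{-\Sigma}$ is slow.

Up to $o_P(1)$, $\Psi$ is a fixed bounded measurable function of $B$. By Lemma \ref{coupling}, for large $T$ it is therefore as close as we wish in $L^1$ to some
\[
\Psi'=f\big(T^{-1/2}Z(Ts_1),\dots,T^{-1/2}Z(Ts_l)\big),
\]
where $f$ is bounded and Lipschitz, and $f,s_1,\dots,s_l$ do not depend on $T$. By Doob's maximal inequality, it suffices to treat $\Psi'$. Resampling $W$ on $[j-L,j+1]$ changes each $Z(Ts_i)$ by $O(\sqrt L)$ in $L^2$, by \eqref{pointwise}, and hence in $L^4$, by hypercontractivity. It follows that
\[
E\max_j|\Psi'_{j+1}-\Psi'_{j-L}|^4\le CT(L/T)^2\to0,
\]
which proves the claim. Lemma \ref{cox}(c) now gives
\[
E\big[\varphi(\bar V)1_{\{\max_j(G(j)+Y_j)\le u\}}\big]\to E\big[\varphi(\sigma\mathcal N)\exp(-e^{-x}e^{\gamma\mathcal N}\mathcal M_b)\big].
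\]
In view of \eqref{discrete}, this means that
\[
\big(\theta\sup V-(1+b^2)n-\rho\log n-\log C_2,\ \theta\bar V\big)\overset d\longrightarrow\big(\mathsf G+\log\mathcal M_b+\gamma\mathcal N,\ \gamma\mathcal N\big),
\]
with $\mathsf G$ independent of $B$. Subtracting the second coordinate from the first proves (iii).
\end{proof}

\begin{remark}
The minimum of $U$ corresponds to the kernel $-g$, for which $\mu=0$. By Theorem \ref{general}, $\inf_{[0,T]}U\sim-\sqrt2\sigma\log T$ in probability for every $H$. So for the Hermite kernel the range of the path is asymmetric at leading order exactly when $H>H_c$.
\end{remark}

\begin{remark}
Some recentering of the path is needed to see the $\log\log T$ term. Indeed $\sup U=\mathfrak M_T+\bar V-I_2(A^T)$, and by (A1) and Lemma \ref{kernel}, $I_2(A^T)/\sqrt{\log T}$ converges in law to $N(0,\sigma^2)$.
\end{remark}

\section{An application: the limit law in closed form}

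The arcsine average was chosen because it leaves a purely logarithmic covariance. For $b<1$, let $\mathcal M'_b$ be the total mass of the mean one chaos on $[0,1]$ with covariance $-2b^2\log|x-x'|$. Its moments were predicted by Fyodorov, Le Doussal and Rosso \cite{FLR} and by Ostrovsky \cite{Os}, and established by Remy and Zhu \cite{RZ}. Let $q=b+1/b$, and let $\Gamma_b$ be the double gamma function of \cite{RZ}. After one use of the identity $\Gamma_b(x)/\Gamma_b(x+b)=\Gamma(bx)b^{1/2-bx}/\sqrt{2\pi}$, their formula reads
\begin{equation}\label{RZ}
E(\mathcal M_b')^p=\Big(\frac{2\pi}{\Gamma(1-b^2)}\Big)^p\,\Gamma(1-pb^2)\,\frac{\Gamma_b(q-pb)^3\,\Gamma_b(2q-pb)}{\Gamma_b(q)^3\,\Gamma_b(2q-2pb)},\qquad p<1/b^2 .
\end{equation}

\begin{theorem}
For the Hermite kernel with $H_c<H<1$, the limit $\Upsilon$ in Theorem \ref{hermite}(iii) satisfies, for all $p<1$,
\[
Ee^{p\Upsilon}=\Big(\frac{2\pi\,4^{b^2(1-p)}}{\Gamma(1-b^2)}\Big)^p\,\Gamma(1-p)\,\Gamma(1-pb^2)\,\frac{\Gamma_b(q-pb)^3\,\Gamma_b(2q-pb)}{\Gamma_b(q)^3\,\Gamma_b(2q-2pb)} .
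\]
\end{theorem}

\begin{proof}
The covariances defining $\mathcal M'_b$ and $\mathcal M_b$ differ by the constant $2b^2\log4$. So $\mathcal M_b'$ has the law of $\mathcal M_b$ times an independent lognormal variable of mean one, whose $p$th moment is $4^{b^2p(p-1)}$. Combine this with \eqref{RZ} and $Ee^{p\mathsf G}=\Gamma(1-p)$.
\end{proof}

\begin{remark}
In \cite{FLR}, the law of $\mathsf G+\log\mathcal M'_b$ describes a disordered system at high temperature, and a prediction for the Gaussian maximum is obtained by letting $b\uparrow1$. Here, up to the Gaussian shift above, the laws with $b<1$ are themselves limits of maxima, and $b\to1$ as $H\downarrow H_c$. Convergence in law for $H\le H_c$ is left open.
\end{remark}

\section{Appendix: Some elements from Gaussian analysis}

We refer to \cite{Ja} for multiple integrals and hypercontractivity.

\medskip\noindent
{\bf (A1)} Let $F$ be a symmetric Hilbert--Schmidt operator with eigenvalues $a_i$. Then $I_2(F)=\sum_ia_i(\xi_i^2-1)$ with independent standard normal $\xi_i$. If $2\vartheta a_i<1$ for all $i$, then
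\[
\log Ee^{\vartheta I_2(F)}=\sum_i\Big[-\frac12\log(1-2\vartheta a_i)-\vartheta a_i\Big].
\]
For fixed $\vartheta$, this equals $\vartheta^2\|F\|_2^2+O(\|F\|_3^3)$ as long as the numbers $2\vartheta a_i$ stay in a compact subset of $(-\infty,1)$.

\medskip\noindent
{\bf (A2)} Let $(\zeta(t))_{t\in[0,1]}$ lie in the first or second chaos, with $\|\zeta(t)\|_{L^2}\le\delta$ and $\|\zeta(t)-\zeta(s)\|_{L^2}\le\delta|t-s|^a$. Hypercontractivity and dyadic chaining give a continuous version with $E\exp(c_a\sup|\zeta|/\delta)\le2$. In the first chaos one also has $E\exp(c_a\sup|\zeta|^2/\delta^2)\le2$.

\medskip\noindent
{\bf (A3)} In the setting of (A1), under the probability with density proportional to $e^{\vartheta I_2(F)}$, the family $(I_1(f))_f$ has the law that $(I_1((1-2\vartheta F)^{-1/2}f))_f$ has under $P$. This is seen by diagonalizing $F$.

\medskip\noindent
{\bf (A4)} For a centered continuous Gaussian process $\zeta$ on a compact interval, put $\mathsf W(\zeta)=E\sup_te^{\zeta(t)-\Var\zeta(t)/2}$. If $\zeta(0)=0$ and $E(\zeta(t)-\zeta(s))^2=2|t-s|^H$ on $[0,\ell]$, then $\mathsf W(\zeta)/\ell\to\mathcal H_H\in(0,\infty)$ as $\ell\to\infty$; see \cite{Pi,Pit}.

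The functional $\mathsf W$ increases with the variances of the increments. This is a known comparison (see \cite{Vi,DH}), and we recall its proof. On a finite set, put $z_i=e^{\zeta_i-\Var\zeta_i/2}$ and $f(z)=(\sum_iz_i^p)^{1/p}$ with $p>1$. Then $\sum_jz_j\partial_{ij}f=0$, and $\partial_{ij}f\le0$ for $i\ne j$. Along the Gaussian interpolation from $\zeta$ to $\zeta'$, the derivative of $Ef(z)$ is therefore
\[
-\frac14\sum_{i\ne j}\big[E(\zeta'_i-\zeta'_j)^2-E(\zeta_i-\zeta_j)^2\big]\,E[z_iz_j\partial_{ij}f(z)],
\]
which is nonnegative when $\zeta'$ has the larger increments. It remains to let $p\to\infty$ and refine the finite set.

\end{document}
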